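\documentclass[11pt]{article}
\usepackage{amsmath}
\title{\bf Normal Modes of Random Matrix Spectra \\ from a Single Commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Andersen, Jackson, and Pedersen on
the small oscillations of the eigenvalues of Gaussian random matrices about
their most probable positions. The normal mode spectrum is exactly linear for
every matrix size $N$, and each mode of fixed order is a Chebyshev polynomial
of the second kind up to corrections of order $1/N$. The proof consists in
writing one commutator identity, familiar from the truncated harmonic
oscillator, in two bases. This yields the equilibrium positions, the spectrum,
and the normalised modes together. It uses no property of Hermite polynomials
and no moments of the level density.
\end{abstract}

\section{Introduction}

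The eigenvalues of a Gaussian random matrix are distributed like charges on a
line which repel logarithmically and are held together by a harmonic force
\cite{dyson}. Such a system has an equilibrium configuration, and its small
displacements can be resolved into normal modes. Andersen, Jackson, and
Pedersen \cite{ajp} showed that the stiffness of the $k$-th mode is
proportional to $k$ and that the low modes of a large matrix are Chebyshev
polynomials. They used this theorem, with further approximations, to explain
spectral rigidity.

Several derivations are known. In ref.\,\cite{ajp}, the matrix of second
derivatives is shown to be triangular on monomials. The large-$N$ modes are
then found from a nonlinear recursion for moments, a generating function, and
Gram-Schmidt orthogonalisation. Triangularity is also the starting point of
refs.\,\cite{av,ahv}, and the exact three-term recursion for the modes is
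obtained in ref.\,\cite{ahv}. The finite-$N$ eigenvalue problem goes back to
Calogero, Perelomov, and their collaborators \cite{calogero,perelomov,abcop}.
The shortest earlier solution known to us perturbs Hermite's differential
equation \cite{sasaki,ms}. These arguments first locate the equilibrium and
then diagonalise the matrix found there.

Our aim is to show that the work becomes simpler when this order is reversed.
We start from a diagonal matrix with the desired spectrum, rotate it, and
observe that the result is the matrix of second derivatives at equilibrium.
The commutator identity which makes this possible is not new. Polychronakos
\cite{poly} used it in a matrix model of the quantum Hall effect, and the
device of reading it in a basis where one matrix is diagonal goes back to
Kazhdan, Kostant, and Sternberg \cite{kks}. What we add is the observation that
this identity suffices to prove the whole theorem. We do not revisit the
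approximate calculation of the number variance in ref.\,\cite{ajp} or the
comparison with uncorrelated levels made there.

\section{Normal Modes of the Eigenvalue Distribution}

Let $N \geq 2$ and $\beta > 0$. The orthogonal, unitary, and symplectic
ensembles have $\beta = 1, 2, 4$. On the convex region $x_1 < \cdots < x_N$,
the joint density of the eigenvalues is proportional to $e^{\beta W}$ with
\begin{equation}
  W = \sum_{i<j} \ln (x_j - x_i) - \frac{N}{2} \sum_{i} x_i^2 \ .
\end{equation}
The logarithms are concave and the last term is strictly concave. Hence $W$
has at most one stationary point in this region, and such a point is its
maximum. The condition for stationarity is
\begin{equation}
\label{equilibrium}
  \sum_{j \neq i} \frac{1}{x_i - x_j} = N x_i \ , \qquad i = 1, \ldots, N \ .
\end{equation}
From now on, $x_1 < \cdots < x_N$ denotes the solution, whose existence will
come out of the proof. The normal modes are the eigenvectors of the matrix $C$
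of second derivatives of $W$ at this point,
\begin{equation}
\label{cmatrix}
  C_{ij} = \frac{1}{(x_i - x_j)^2} \quad (i \neq j) \ , \qquad
  C_{ii} = - N - \sum_{j \neq i} \frac{1}{(x_i - x_j)^2} \ .
\end{equation}

To state the results, set $b_0 = 0$ and
\begin{equation}
  b_k = \left( \frac{N-k}{2N} \right)^{1/2} , \qquad k = 1, \ldots, N \ .
\end{equation}
Define polynomials $p_k$ of degree $k$ by $p_{-1} = 0$, $p_0 = 1$, and
\begin{equation}
\label{recursion}
  x \, p_{k-1}(x) = b_k \, p_k(x) + b_{k-1} \, p_{k-2}(x) \ ,
  \qquad k = 1, \ldots, N-1 \ .
\end{equation}
The theorem has two parts. First, for every $N \geq 2$, the eigenvalues of $C$
and a corresponding orthonormal set of eigenvectors are
\begin{equation}
\label{modes}
  \lambda_k = -kN \ , \qquad
  \delta y_i^{(k)} = N^{-1/2} \, p_{k-1}(x_i) \ , \qquad k = 1, \ldots, N \ .
\end{equation}
In particular, provided that $k \leq N$, the recursion gives
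\begin{align}
  \delta y_i^{(1)} &= N^{-1/2} \ , &
  \delta y_i^{(3)} &= \frac{2N x_i^2 - (N-1)}{\sqrt{N(N-1)(N-2)}} \ ,
  \nonumber \\
  \delta y_i^{(2)} &= \frac{\sqrt{2} \, x_i}{\sqrt{N-1}} \ , &
  \delta y_i^{(4)} &=
  \frac{\sqrt{2} \, [ \, 2N x_i^3 - (2N-3) x_i \, ]}{\sqrt{(N-1)(N-2)(N-3)}} \ .
\end{align}
These are the four vectors displayed in ref.\,\cite{ajp}, apart from the
overall signs of $\delta y^{(3)}$ and $\delta y^{(4)}$.

Second, for each fixed $k$ there is a constant $A_k$ such that, for all
$N \geq k$ and all $i$,
\begin{equation}
\label{chebyshev}
  \left| \, N^{1/2} \, \delta y_i^{(k)}
  - U_{k-1} \left( \frac{x_i}{\sqrt{2}} \right) \right| \leq \frac{A_k}{N} \ .
\end{equation}
Here, $U_k$ is the Chebyshev polynomial of the second kind, defined by
$U_{-1} = 0$, $U_0 = 1$, and $2t \, U_{k-1}(t) = U_k(t) + U_{k-2}(t)$. Section 3
contains the proof of (\ref{modes}) and section 4 that of (\ref{chebyshev}).

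\section{Diagonalisation of $C$ for Finite $N$}

Let $R$ be the $N \times N$ matrix whose only non-zero elements are
$R_{k,k+1} = b_k$, and put
\begin{equation}
  T = R + R^{\rm T} \ , \qquad
  \Lambda = {\rm diag} \, (-N, -2N, \ldots, -N^2) \ .
\end{equation}
The diagonal elements of $\Lambda$ are equally spaced, so
$[T, \Lambda] = N (R^{\rm T} - R)$ and
$[T, [T, \Lambda]] = 2N (R R^{\rm T} - R^{\rm T} R)$. The last matrix is
diagonal. Its $k$-th element, $2N (b_k^2 - b_{k-1}^2)$, equals $N-1$ for $k=1$
and $-1$ otherwise. With $e = (1, 0, \ldots, 0)^{\rm T}$, this says that
\begin{equation}
\label{commutator}
  [T, [T, \Lambda]] = N e e^{\rm T} - I \ .
\end{equation}

Now pass to a basis in which $T$ is diagonal. Choose a real orthogonal matrix
$Y$ with $Y^{\rm T} T Y = {\rm diag} \, (\xi_1, \ldots, \xi_N)$ and
$\xi_1 \leq \cdots \leq \xi_N$, fixing the signs of its columns so that
$Y_{1i} \geq 0$. Define
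\begin{equation}
  M = Y^{\rm T} \Lambda Y \ .
\end{equation}
By construction, the rows of $Y$ are orthonormal eigenvectors of $M$, and the
$k$-th row has eigenvalue $-kN$. We shall show that $\xi_i = x_i$ and $M = C$.

In the new basis, eqn.\,(\ref{commutator}) reads
\begin{equation}
\label{rotated}
  (\xi_i - \xi_j)^2 \, M_{ij} = N \, Y_{1i} Y_{1j} - \delta_{ij} \ .
\end{equation}
Setting $i = j$ gives $Y_{1i} = N^{-1/2}$. For $i \neq j$, the right side is
therefore $1$. Thus the $\xi_i$ are distinct, and
\begin{equation}
\label{offdiagonal}
  M_{ij} = \frac{1}{(\xi_i - \xi_j)^2} \qquad (i \neq j) \ .
\end{equation}
The $i$-th column of $Y$ is an eigenvector of $T$ with eigenvalue $\xi_i$. The
first $N-1$ components of this eigenvalue equation are the recursion
(\ref{recursion}) at $x = \xi_i$, so
\begin{equation}
\label{rows}
  Y_{ki} = N^{-1/2} \, p_{k-1}(\xi_i) \ .
\end{equation}

In particular, the first row of $Y$ is constant and the second is a non-zero
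multiple of $(\xi_1, \ldots, \xi_N)$. Since these rows are eigenvectors of $M$,
\begin{equation}
\label{tworows}
  \sum_j M_{ij} = -N \ , \qquad \sum_j M_{ij} \, \xi_j = -2N \xi_i \ .
\end{equation}
Multiply the first equation by $\xi_i$, subtract the second, and use
(\ref{offdiagonal}):
\begin{equation}
  N \xi_i = \sum_{j \neq i} M_{ij} \, (\xi_i - \xi_j)
  = \sum_{j \neq i} \frac{1}{\xi_i - \xi_j} \ .
\end{equation}
This is the equilibrium condition (\ref{equilibrium}), which has at most one
ordered solution. Hence $\xi_i = x_i$. Eqn.\,(\ref{offdiagonal}) and the first
equation in (\ref{tworows}) now state that $M = C$. The rows (\ref{rows}) are
therefore orthonormal eigenvectors of $C$ with eigenvalues $-kN$, which proves
(\ref{modes}).

\section{The Limit of Large Matrices}

With $\epsilon = 1/N$, the recursion (\ref{recursion}) takes the form
\begin{equation}
  \sqrt{2} \, x \, p_{l-1} = \sqrt{1 - l \epsilon} \ p_l
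  + \sqrt{1 - (l-1) \epsilon} \ p_{l-2} \ .
\end{equation}
At $\epsilon = 0$, this is the recursion which defines $U_l(x/\sqrt{2})$. Fix
$k$. Only the steps $l \leq k-1$ are needed to reach $p_{k-1}$, so its $k$
coefficients are smooth functions of $\epsilon$ on the interval $[0, 1/k]$. By
the mean value theorem, they differ from the coefficients of
$U_{k-1}(x/\sqrt{2})$ by $O(1/N)$. Finally, the $x_i$ are eigenvalues of $T$,
so $|x_i| \leq 2 \| R \| = 2 b_1 < \sqrt{2}$. The error is therefore $O(1/N)$
uniformly in $i$, which proves (\ref{chebyshev}).

\section{Discussion and Conclusions}

Each part of the theorem has a visible source. The diagonal of
(\ref{rotated}) fixes the normalisation of the modes, and its off-diagonal part
gives the inverse-square couplings. The first mode, a common shift of the
levels, fixes the diagonal of $C$. The second mode, a dilation, is the
equilibrium condition. Chebyshev polynomials appear because the hopping
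elements $b_k$ are nearly constant at the top of a large matrix $T$. Beyond
matrix multiplication, the proof needs only the spectral theorem for real
symmetric matrices, the concavity of $W$, and the mean value theorem.

It is useful to compare this with the perturbative argument of
refs.\,\cite{sasaki,ms}. Suppose one has Hermite's equation, the reality and
simplicity of the zeros of $H_N$, and Stieltjes' theorem that these zeros are
the $\sqrt{N} x_i$. Differentiating the zeros of $H_N + t H_{N-k}$ then gives
the eigenvalues in a few lines, with eigenvectors proportional to
$H_{N-k}(\sqrt{N} x_i) / H_N'(\sqrt{N} x_i)$. To reach (\ref{modes}) and
(\ref{chebyshev}), one must still turn these ratios into polynomials of degree
$k-1$, find their norms, and bound the zeros. The first two steps can be
carried out with the theory of dual orthogonal polynomials \cite{ahv}. None of
this is required above, where the modes are rows of an orthogonal matrix from
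the outset.

Indeed, Stieltjes' theorem is a by-product. Let $h_n(z)$ be the characteristic
polynomial of the lower right $n \times n$ block of $\sqrt{N} \, T$. Expansion
along the first row gives $h_{n+1} = z h_n - (n/2) h_{n-1}$ with $h_0 = 1$ and
$h_1 = z$. This is the recursion for $2^{-n} H_n(z)$, so $H_N(\sqrt{N} x_i) = 0$.

The restriction to fixed $k$ in (\ref{chebyshev}) cannot simply be dropped. For
odd $N$, reflection symmetry places the central level at $x = 0$. There,
eqn.\,(\ref{recursion}) gives
\begin{equation}
  | p_{N-1}(0) | = \frac{b_1}{b_2} \, \frac{b_3}{b_4} \cdots
  \frac{b_{N-2}}{b_{N-1}} \geq \sqrt{2} \ ,
\end{equation}
since every factor exceeds $1$ and the last is $\sqrt{2}$. On the other hand,
$|U_{N-1}(0)| = 1$. The hardest mode thus does not approach the Chebyshev form,
although (\ref{modes}) describes it exactly.

Finally, we note how close the ingredients are to earlier work. Up to scale and
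a reversal of the basis, $T$ is the position operator of an oscillator
truncated to $N$ states, and $\Lambda$ is its number operator plus a constant.
The relations leading to (\ref{commutator}) appear in sections 3.1 and 3.2 of
ref.\,\cite{poly}, as does the argument that $Y_{1i} = N^{-1/2}$. The number
operator enters there as a Lagrange multiplier. The matrix $T$ is also the
$\beta \to \infty$ limit of the tridiagonal model of Dumitriu and Edelman
\cite{de}, and the recursion (\ref{recursion}) is that of ref.\,\cite{ahv}. The
step which we have not found in this literature is to rotate $\Lambda$ itself
and to use its first two eigenvectors to identify it with $C$.

\end{document}
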